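\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\diam}{diam}
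\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\title{Which Prox-Functions Admit the $O(1/k)$ Rate?\\
A Characterization up to Logarithms for Deterministic Methods and Euclidean-Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\min_x f(\A x)+h(x)$, where $f:\R^m\to\R$ is convex, $L$-Lipschitz in the Euclidean norm and given by a first-order oracle, while the linear operator $\A$ and the prox-function $h$ are known. Dual averaging attains the rate $O(1/k)$ when $h$ is globally or locally strongly convex. We assume no curvature: $h$ is any proper closed convex function for which these problems are bounded below. For every $\alpha\in(0,1]$ and every horizon $k$, we determine the smallest $B$ such that deterministic methods can guarantee the error $B/(j+1)^\alpha$ with $j$ queries, for all $j<k$. The answer is given by the sequential fat-shattering dimensions of the images under $\A$ of the approximate subdifferentials of $h^*$. It is dimension-free, and exact up to powers of $\log k$ and any fixed relative change in $L$. The upper bound comes from a dual-averaging-type method, which need not be computationally efficient.

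When $h$ is the indicator of a compact convex set $\cX$, we obtain explicit formulas, exact up to powers of $\log m$ and valid for randomized methods too. The best constant in the $1/k$ rate is $L$ times the Gaussian width of $\A(\cX)$, and for each $\alpha\ge1$ the best constant in the $k^{-\alpha}$ rate is determined by the volumes of the projections of $\A(\cX)$. For $1/2<\alpha<1$ and deterministic methods, the volume formula can fail by a power of $m$.
\end{abstract}

\section{Introduction}

Dual averaging (DA)~\cite{Nesterov} solves nonsmooth convex problems by repeatedly minimizing the sum of a linear function and a prox-function. We ask what DA, or any other first-order method, can achieve on
\begin{equation}
P_*:=\inf_{x\in\R^n}\{P(x):=f(\A x)+h(x)\}. \tag{P}\label{P}
\end{equation}
Here $\A:\R^n\to\R^m$ is a known linear operator, and
\begin{itemize}
\item $f:\R^m\to\R$ is an unknown convex function that is $L$-Lipschitz in the Euclidean norm. A \emph{query} at any $z\in\R^m$ returns $f(z)$ and a subgradient of $f$ at $z$.
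\item $h:\R^n\to\R\cup\{+\infty\}$ is a known proper, closed and convex function. It serves as the prox-function, and it includes the constraints.
\end{itemize}

For strongly convex $h$, DA has the rate $O(1/k)$; see~\cite{Bach}. Zhao~\cite{Zhao} observed that DA only visits minimizers of $\ip{y}{\A\cdot}+h$ with $y$ an average of subgradients of $f$, so that curvature is needed only on the convex hull of these points. He obtained the rate $O(1/k)$ when $h$ is strongly convex on compact convex subsets of its domain, under a condition on $\dom h^*$. These assumptions are sufficient. They do not cover functions that are flat somewhere, such as indicator functions or $\|\cdot\|_1^2$, and they leave the following question open:
\begin{center}
\emph{For which $h$ is the rate $O(1/k)$ attainable, with what constant, and what replaces it otherwise?}
\end{center}
The constant is the substance of this question, since in a fixed dimension cutting-plane methods eventually beat every polynomial rate.

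Our answer starts from Zhao's observation and replaces exact minimizers by approximate ones. Let $\cS_\delta(y)$ be the image under $\A$ of the set of $\delta$-minimizers of $\ip{y}{\A\cdot}+h$. We call it a \emph{section}. Let $\sfat_\gamma$ denote the sequential fat-shattering dimension at margin $\gamma$ (Definition~\ref{def:sfat}). Informally, we show for $0<\alpha\le1$ that
\begin{equation}\label{eq:informal}
\text{the rate } B/k^\alpha \text{ is attainable}
\iff
\sfat_{\delta/L}\cS_\delta(y)\le(B/\delta)^{1/\alpha}\quad\forall\,\delta>0,\ \|y\|\le L .
\end{equation}
This holds for deterministic methods, up to logarithmic factors and a constant factor in $L$.

To see what~\eqref{eq:informal} says, let $\A=I$. The sections of a $\mu$-strongly convex $h$ lie in balls of radius $\sqrt{2\delta/\mu}$. Their shattering dimension is at most $2L^2/(\mu\delta)$, which gives the familiar rate. But a section can be long and still have small dimension. For example, in the problem
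\begin{equation}\label{eq:toy}
\min_{x\in\R^n}\ f(x)+(\mu/2)\|x\|_1^2 ,
\end{equation}
the prox-function is not even strictly convex, and yet the rate $L^2/(\mu k)$ is attainable up to logarithms of $k$ and $n$ (Example~\ref{eg:l1}).

\subsection{Main Contributions}

\begin{enumerate}
\item[(1)] We prove a lower bound for every prox-function (Theorem~\ref{thm:lower}). It applies to all deterministic methods, and it is in terms of the \emph{sequential} shattering dimension. The general lower bounds known to us use the ordinary fat-shattering dimension~\cite{NY,SS}, which we show can be polynomially too small.

\item[(2)] We give a DA-type method that matches this bound for all rates $k^{-\alpha}$ with $\alpha\le1$, up to $O(\log^3k)$ and a fixed relative change in $L$ (Theorem~\ref{thm:upper}). Thus the complexity of~\eqref{P} is local, being decided by a single section. We count queries only. The use of the sequential dimension for upper bounds follows Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{BGMM}; see Section~\ref{sec:related}.

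\item[(3)] For the indicator of any compact convex set $\cX$, we show that the best constant in the $1/k$ rate is $L$ times the Gaussian width of $\A(\cX)$, up to $O(\log^3m)$. We also determine the best constant in each faster polynomial rate, up to powers of $\log m$ (Theorem~\ref{thm:sets}). One explicit deterministic method attains all these bounds, and the lower bounds hold for randomized methods.

\item[(4)] For deterministic methods, we show that the volume formula in (3) fails for each rate strictly between $k^{-1/2}$ and $k^{-1}$ (Theorem~\ref{thm:sep}). In this range the sequential dimension cannot be replaced by the ordinary one.
\end{enumerate}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, and $\Pi_F$ is the orthogonal projection onto a subspace $F$. A \emph{cut} is a $1$-Lipschitz affine function on $\R^m$. The Gaussian width of a bounded set $\cS$ is $w(\cS):=\E\sup_{z\in\cS}\ip{Z}{z}$, where $Z$ is a standard Gaussian vector. For a sign string $\sigma$, we write $\sigma_{<t}:=(\sigma_1,\dots,\sigma_{t-1})$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend on $\alpha$ only. For a horizon $k\ge1$, we put $\lambda_k:=\log_2(4k)$.

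\section{Assumptions, Definitions and Their Implications}

Define $\phi(y):=h^*(-\A^*y)=-\inf_x\{\ip{y}{\A x}+h(x)\}$. The following assumption is in force throughout.

\begin{assump}\label{ass}
$\phi(y)<+\infty$ whenever $\|y\|\le L$.
\end{assump}

It says exactly that $P_*>-\infty$ for every admissible $f$. Indeed, each $\ip{y}{\cdot}$ with $\|y\|\le L$ is admissible, and each admissible $f$ has an affine minorant with such a slope.

A \emph{method} knows $\A$, $h$ and $L$, makes queries adaptively, and outputs a point $\hat x$. Let $E_j(L)$ be the infimum, over deterministic methods with at most $j$ queries, of the supremum of $P(\hat x)-P_*$ over all convex $L$-Lipschitz $f$ and all choices of subgradients. We also use this notation for Lipschitz constants larger than the one in Assumption~\ref{ass}, and allow the value $+\infty$. The best constant in the rate $j^{-\alpha}$ up to horizon $k$ is
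\[
R_k^\alpha(L):=\max_{0\le j<k}(j+1)^\alpha E_j(L).
\]

For $\|y\|\le L$ and $\delta>0$, define the residual and the section
\[
r_y(x):=h(x)+\ip{y}{\A x}+\phi(y)\ge0,\qquad
\cS_\delta(y):=\{\A x:r_y(x)\le\delta\}=\A\big(\partial_\delta h^*(-\A^*y)\big).
\]
Sections are nonempty and convex, and they grow with $\delta$.

\begin{definition}[Sequential fat-shattering dimension~\cite{Littlestone,RST}]\label{def:sfat}
A \emph{$\gamma$-tree of depth $d$} in $\cS\subseteq\R^m$ consists of a cut $\ell_\tau$ for each sign string $\tau$ of length less than $d$ (a \emph{node}), and a point $z_\sigma\in\cS$ for each $\sigma\in\{\pm1\}^d$ (a \emph{leaf}), such that
\[
\sigma_t\,\ell_{\sigma_{<t}}(z_\sigma)\ge\gamma\qquad\forall\,\sigma\in\{\pm1\}^d,\ 1\le t\le d .
\]
We write $\sfat_\gamma\cS$ for the supremum of these depths, with $\sfat_\gamma\emptyset:=-1$.
\end{definition}

Fix a slack parameter $\rho\in(0,L]$ and put $\kappa:=L/\rho$. The reader may take $\rho=L$. The quantity that characterizes $R_k^\alpha$ is
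\[
\Gamma_k^\alpha:=\sup\Big\{\delta\cdot\min\{k,\ \sfat_{\delta/\rho}\cS_\delta(y)\}^\alpha:\ \delta>0,\ \|y\|\le L\Big\}.
\]
For $\alpha\in(0,1]$, the definitions give
\begin{equation}\label{eq:alpha}
R_k^\alpha(L)=\max_{1\le i\le k}i^{\alpha-1}R_i^1(L),\qquad
\Gamma_k^\alpha=\max_{1\le i\le k}i^{\alpha-1}\Gamma_i^1 .
\end{equation}
So it suffices to compare the two quantities for $\alpha=1$. The next lemma is the reason why no diameter or initial gap appears in our bounds.

\begin{lemma}\label{lem:start}
Let $\Delta>\Gamma_1^1$ and $\|y\|\le L$. Then
\begin{enumerate}
\item[(i)] $\diam\cS_\Delta(y)\le2\Delta/\rho$;
\item[(ii)] if $r_0(x_0)\le\Delta/2$, then $r_y(x_0)\le11\kappa^2\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:start}.\end{proof}

\subsection{Certificates for Small $\Gamma_k^\alpha$}

\begin{lemma}\label{lem:cert}
If $\cS\neq\emptyset$ lies in a ball of radius $b$, then $\sfat_\gamma\cS\le b^2/\gamma^2$ and $\sfat_\gamma\cS\le7w(\cS)/\gamma$.
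\end{lemma}
\begin{proof}
Take a $\gamma$-tree of depth $d$, let $\sigma$ be uniform, and put $\bar z_t:=\E[z_\sigma\mid\sigma_1,\dots,\sigma_t]$. Given $\sigma_{<t}$, the two possible values of $\bar z_t$ are at least $2\gamma$ apart, and $\bar z_{t-1}$ is their midpoint. Martingale increments are orthogonal, so $d\gamma^2\le\E\|z_\sigma-\bar z_0\|^2\le b^2$. The second bound is proved after Lemma~\ref{lem:wills}.
\end{proof}

Zhao shows that his curvature assumption makes $h^*$ smooth on compact convex subsets of the interior of its domain~\cite[Section~4.2]{Zhao}. The next result places this situation in our framework.

\begin{prop}
If $\phi$ has an $M$-Lipschitz gradient on $\{\|y\|\le L+4\rho\}$, then $\Gamma_k^1\le2M\rho^2$ for all $k$.
\end{prop}
\begin{proof}
For $z\in\cS_\delta(y)$ and any $u$, we have $\phi(y+u)\ge\phi(y)-\delta-\ip{u}{z}$. Smoothness then gives $\|z+\nabla\phi(y)\|\le\delta/t+Mt/2$ for $0<t\le4\rho$. If $\delta\le8M\rho^2$, take $t=\sqrt{2\delta/M}$. The radius is $\sqrt{2M\delta}$, and Lemma~\ref{lem:cert} gives $\delta\sfat_{\delta/\rho}\cS_\delta(y)\le2M\rho^2$. Otherwise take $t=4\rho$. The radius is below $\delta/\rho$, so the dimension is zero.
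\end{proof}

\begin{example}\label{eg:l1}
In~\eqref{eq:toy}, take $\rho=L$. Since $r_y(x)\ge(\mu/2)(\|x\|_1-\|y\|_\infty/\mu)^2$, each section lies in the $\ell_1$-ball of radius $b:=L/\mu+\sqrt{2\delta/\mu}$. A positive dimension requires $\delta/L\le b$, which forces $b\le4L/\mu$. This ball has width at most $b\sqrt{2\ln(2n)}$. Hence $\Gamma_k^1\le40(L^2/\mu)\sqrt{\ln(2n)}$ for all $k$.
\end{example}

\section{A Lower Bound for Every Prox-Function}

A $\gamma$-tree lets an adversary answer each query with a cut that removes it. This alone gives no lower bound, because a later cut may be large at an earlier query, and then no convex function fits the answers. The classical remedy is to keep each new subgradient orthogonal to the earlier queries~\cite{NY}. But projecting a cut in this way may destroy its margin on an arbitrary set. We therefore first discard leaves, until the remaining ones almost coincide in all queried directions. Each query then uses up only logarithmically many levels of the tree.

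\begin{lemma}\label{lem:resist}
Let $\|y\|\le L$ and $\gamma=\delta/\rho$. Suppose that $\cS_\delta(y)$ contains a $\gamma$-tree of depth $d\ge1$ whose leaves have diameter at most $D\gamma$, where $D\ge1$. If $N\ge0$ is an integer with
\begin{equation}\label{eq:budget}
(6Dd^{3/2})^N\le2^{d-1},
\end{equation}
then $E_N(\|y\|+4\rho)\ge\delta$.
\end{lemma}

\begin{proof}
Note that $N<d$. Fix $\vartheta>0$ and a deterministic method, which we may assume makes exactly $N$ queries $z^1,\dots,z^N$. Treat $z^{N+1}:=\A\hat x$ as one more query, and let $H_i:=\operatorname{span}\{z^j-z^1:j\le i\}$. We maintain a shrinking set $\Sigma$ of leaves, initially $\{\pm1\}^d$. On receiving $z^i$, we build a cut $p_i$ in three steps.

\emph{Step 1.} If $H_i\ne H_{i-1}$ (with $H_0:=\{0\}$), take a unit vector $u\in H_i\cap H_{i-1}^\perp$. The numbers $\ip{u}{z_\sigma}$ are covered by $\lceil2D\sqrt d\,\rceil\le3D\sqrt d$ intervals of length $\gamma/(2\sqrt d)$. Keep in $\Sigma$ only the leaves of a most populated interval. The vectors $u$ chosen so far form an orthonormal basis of $H_i$, and there are fewer than $d$ of them. Thus
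\begin{equation}\label{eq:thin}
\|\Pi_{H_i}(z_\sigma-z_{\sigma'})\|\le\gamma/2\qquad\forall\,\sigma,\sigma'\in\Sigma .
\end{equation}

\emph{Step 2.} Suppose that $|\Sigma|\ge2$. Walk down from the root, always entering a child with at least as many leaves of $\Sigma$ as its sibling. The $d$ siblings passed over hold $|\Sigma|-1\ge|\Sigma|/2$ leaves of $\Sigma$ in total. So at some node $\tau$ on this walk, both children hold at least $|\Sigma|/(2d)$ of them.

\emph{Step 3.} Let $g$ be the gradient of $\ell_\tau$, fix $\sigma^0\in\Sigma$, and put
\[
\tilde\ell(z):=\ell_\tau(z)-\ip{\Pi_{H_i}g}{z-z_{\sigma^0}} .
\]
Its gradient is $\Pi_{H_i^\perp}g$. Hence $\tilde\ell$ is a cut, and it takes one value $b$ at all of $z^1,\dots,z^i$. By~\eqref{eq:thin}, $|\tilde\ell(z_\sigma)-\ell_\tau(z_\sigma)|\le\gamma/2$ for $\sigma\in\Sigma$. Choose a sign $s$ with $sb\le0$, keep in $\Sigma$ only the leaves below the child $(\tau,s)$, and define $p_i:=-s(\tilde\ell-b)$. Then
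\begin{equation}\label{eq:piece}
p_i(z^j)=0\quad\forall\,j\le i,\qquad p_i(z_\sigma)\le-\gamma/2\quad\forall\,\sigma\in\Sigma .
\end{equation}

Before Step 2 for $z^i$, the size of $\Sigma$ has been divided at most $i-1$ times by $3D\sqrt d$ and $i-1$ times by $2d$. So~\eqref{eq:budget} ensures $|\Sigma|\ge2$ for every $i\le N+1$, and the construction can be completed.

We answer the $i$-th query according to
\[
f_i(z):=\ip{y}{z}+4\rho\max_{j\le i}\{p_j(z)-j\vartheta\},
\]
and finally set $f:=f_{N+1}$. This function is convex and $(\|y\|+4\rho)$-Lipschitz. By~\eqref{eq:piece}, at $z^i$ each piece with $j>i$ lies strictly below the $i$-th piece. Thus $f=f_i$ near $z^i$, and all the answers are valid for $f$.

Since $r_y(\hat x)\ge0$ and $p_{N+1}(\A\hat x)=0$, we have $P(\hat x)\ge-\phi(y)-4\rho(N+1)\vartheta$. For a surviving leaf, write $z_\sigma=\A x$ with $r_y(x)\le\delta$. Then~\eqref{eq:piece} gives $P(x)\le-\phi(y)+\delta-2\rho\gamma=-\phi(y)-\delta$. The error is at least $\delta-4\rho(N+1)\vartheta$, and $\vartheta$ was arbitrary.
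\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, for all $k\ge1$, $\alpha\in(0,1]$ and $\rho\in(0,L]$,
\[
\Gamma_k^\alpha\le8\lambda_k\,R_k^\alpha(L+4\rho).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:alpha} we may take $\alpha=1$, and we may assume $\Gamma_k^1>0$. If $\Gamma_k^1=+\infty$, there are sections of positive dimension with $\delta$ arbitrarily large. Lemma~\ref{lem:resist} with $d=1$ and $N=0$ then gives $E_0(L+4\rho)=+\infty$.

Otherwise, choose $\delta$ and $y$ such that $d:=\min\{k,\sfat_{\delta/\rho}\cS_\delta(y)\}$ satisfies $\delta d>\Gamma_k^1/2$. Then $2k\delta>\Gamma_1^1$, so Lemma~\ref{lem:start}(i) gives $\diam\cS_\delta(y)\le4k\delta/\rho$. We apply Lemma~\ref{lem:resist} with $D=4k$. As $6Dd^{3/2}\le(4k)^3$, we may take $N:=\lfloor(d-1)/(3\lambda_k)\rfloor<k$. Since $d<3\lambda_k(N+1)+1\le4\lambda_k(N+1)$, we obtain
\[
R_k^1(L+4\rho)\ge(N+1)\delta\ge\frac{\delta d}{4\lambda_k}\ge\frac{\Gamma_k^1}{8\lambda_k}.\qedhere
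\]
\end{proof}

\section{A Matching DA-Type Method}

\subsection{Introduction to Algorithm~\ref{alg}}

Our method keeps an average $a(z)=\ip{y}{z}+a(0)$ of linearizations of $f$. It yields the lower bound
\[
\Phi(a):=\inf_x\{a(\A x)+h(x)\}=a(0)-\phi(y)\le P_* ,
\]
and the gap at $x$ splits into two nonnegative terms:
\begin{equation}\label{eq:split}
P(x)-\Phi(a)=r_y(x)+(f-a)(\A x).
\end{equation}
DA queries a point where the first term vanishes. We allow the first term to be as large as $\delta$, and search the section $\cS_\delta(y)$ for a point where the second term is small. A failed search yields a new average with a larger $\Phi$. As in Zhao's second method~\cite{Zhao}, the average changes only when the dual value improves, and we borrow his terms ``active'' and ``idle''. The search is governed by a game.

\begin{definition}[Cutting game]
Let $\cS$ be nonempty, bounded and convex, and put $\cK_0:=\cS$. In round $t$ of the \emph{cutting game with margin $\beta$}, the player picks $z^t\in\cS$, the opponent picks a cut $\ell_t$ with $\ell_t(z^t)=0$, and $\cK_t:=\{z\in\cK_{t-1}:\ell_t(z)\le-\beta\}$. The player wins once $\cK_t=\emptyset$.
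\end{definition}

\begin{algorithm}[t]
\caption{Dual Averaging With Search in Sections}\label{alg}
\textbf{Input}: $\rho\in(0,L]$, $\kappa=L/\rho$ and $\Delta>\Gamma_k^1$.

\textbf{Pre-start}: Pick $\hat x$ with $r_0(\hat x)\le\Delta/2$. Query $\A\hat x$, let $a$ be the linearization of $f$ there, and set $\delta:=\kappa\Delta$.

\textbf{At each iteration}: Let $y$ be the slope of $a$. Start the cutting game on $\cS_\delta(y)$ with margin $4\delta/\rho$, using a strategy with the smallest worst-case number of rounds. In round $t$:
\begin{enumerate}
\item Write the point played as $z^t=\A x^t$ with $r_y(x^t)\le\delta$. Query it, and let $a_t(z):=f(z^t)+\ip{g^t}{z-z^t}$, where $g^t$ is the returned subgradient.
\item If $(f-a)(z^t)\le9\kappa\delta$, set $\hat x:=x^t$, halve $\delta$, and end the iteration (\emph{idle}).
\item Otherwise, give the strategy the cut $\ell_t(z):=\ip{g^t-y}{z-z^t}/(2L)$. If the game is now won, replace $a$ by a convex combination of $a,a_1,\dots,a_t$ that maximizes $\Phi$, and end the iteration (\emph{active}).
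\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg} we always have $a\le f$ and $\|y\|\le L$. In particular, each $\ell_t$ is a cut.

\subsection{Convergence Rate Analysis of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:game}
If the player cannot force a win within $T\ge1$ rounds of the cutting game on $\cS$ with margin $4\gamma$, then
\[
T\le2\log_2(4T+1)\sum_{l\ge0}2^l\min\{T,\ \sfat_{2^l\gamma}\cS\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:game}.\end{proof}

\begin{lemma}\label{lem:iter}
Consider an iteration that starts with parameter $\delta$. If it is idle, it ends with $P(\hat x)-\Phi(a)\le10\kappa\delta$. If it is active, it increases $\Phi(a)$ by at least $\delta$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:split} and $\kappa\ge1$. In an active iteration, each $z\in\cS_\delta(y)$ has $\ell_t(z)>-4\delta/\rho$ for some $t$. For this $t$,
\[
(a_t-a)(z)=(f-a)(z^t)+2L\ell_t(z)>9\kappa\delta-8\kappa\delta\ge\delta .
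\]
Let $F$ be the maximum of $a$ and all the $a_t$. For every $x\in\dom h$,
\[
F(\A x)+h(x)-\Phi(a)=r_y(x)+(F-a)(\A x)\ge\delta ,
\]
because both terms are nonnegative, and the second exceeds $\delta$ whenever the first does not. By the theorem of the alternative for finitely many convex functions~\cite[Theorem~21.1]{Rock}, some convex combination $a^+$ of $a$ and the $a_t$ satisfies $\Phi(a^+)\ge\Phi(a)+\delta$. A maximizing combination exists since $\Phi$ is upper semicontinuous.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $k\ge1$, $\alpha\in(0,1]$ and $\rho\in(0,L]$,
\[
R_k^\alpha(L)\le2600\,\kappa^2(\kappa+\lambda_k^2)\,\Gamma_k^\alpha .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:alpha} we may take $\alpha=1$, and we may assume $\Gamma_k^1<\Delta<+\infty$. By Lemma~\ref{lem:start}(i), all sections are bounded. By~\eqref{eq:split} and Lemma~\ref{lem:start}(ii), the pre-start ends with $P(\hat x)-\Phi(a)\le11\kappa^2\Delta$.

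Put $\delta_s:=2^{1-s}\kappa\Delta$. Stage $0$ is the pre-start, and stage $s\ge1$ consists of the iterations with $\delta=\delta_s$. By Lemma~\ref{lem:iter}, at the end of stage $s\ge0$ we have
\begin{equation}\label{eq:stage}
P(\hat x)-\Phi(a)\le10\kappa\delta_s=20\kappa^2\Delta\,2^{-s}.
\end{equation}
So stage $s\ge1$ starts with $P_*-\Phi(a)\le20\kappa\delta_s$. It has at most $20\kappa$ active iterations and one idle iteration, hence at most $21\kappa$ in all.

Let $Q:=43(\kappa+\lambda_k^2)$, and consider a stage $s\ge1$ with $Q2^s<k$. We claim that each of its games lasts at most
\[
T_s:=\lfloor2\lambda_k^2\Delta/\delta_s\rfloor+1\le\lambda_k^22^s/\kappa+1<k
\]
rounds. If not, apply Lemma~\ref{lem:game} with $\gamma=\delta_s/\rho$. Since $\cS_{\delta_s}(y)\subseteq\cS_{2^l\delta_s}(y)$, the definition of $\Gamma_k^1$ gives
\[
2^l\delta_s\min\{T_s,\ \sfat_{2^l\gamma}\cS_{\delta_s}(y)\}<\Delta .
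\]
Thus each term of the sum in Lemma~\ref{lem:game} is at most $\Delta/\delta_s$, and the terms with $l\ge s$ vanish. As $s\le\lambda_k$ and $4T_s+1\le4k$, we get $T_s\le2\lambda_k^2\Delta/\delta_s$, a contradiction. The claim also holds for the earlier stages. So the number of queries up to the end of stage $s$ is at most
\[
1+21\kappa\sum_{i=1}^sT_i\le1+21\kappa s+42\lambda_k^22^s\le Q2^s .
\]

Given $j<k$, stop after the largest stage $s\ge1$ with $Q2^s\le j$. If there is none, set $s:=0$ and output the initial $\hat x$, which needs no query. In both cases $j+1\le3Q2^s$, so~\eqref{eq:stage} yields $(j+1)E_j(L)\le60Q\kappa^2\Delta$. Now let $\Delta\downarrow\Gamma_k^1$.
\end{proof}

\begin{remark}[Interpreting Theorems~\ref{thm:lower} and~\ref{thm:upper}]
For any fixed $\eta\in(0,4]$, the choice $\rho=\eta L/4$ gives
\[
R_k^\alpha(L)\le O_\eta(\lambda_k^2)\,\Gamma_k^\alpha\le O_\eta(\lambda_k^3)\,R_k^\alpha\big((1+\eta)L\big).
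\]
This is the precise form of~\eqref{eq:informal}. The constants do not depend on $h$, $\A$, $m$ or $n$. The change in $L$ costs only a constant factor if $h$ is an indicator function, or is positively homogeneous of a fixed degree $p>1$, because $E_j(L)$ is then proportional to $L$ or to $L^{p/(p-1)}$. Note that we characterize the envelope $R_k^\alpha$. An individual error $E_j$ can lie far below it.
\end{remark}

\section{Explicit Formulas for Indicator Functions}

In this section, $h$ is the indicator of a nonempty compact convex set $\cX$, and $\cC:=\A(\cX)$. Then $\cS_\delta(0)=\cC$ for all $\delta$, and the quantity
\[
R^\alpha(\cC):=\sup_{j\ge0}\,(j+1)^\alpha E_j(L)/L
\]
does not depend on $L$. We compare it with the volumes of projections, and define
\[
v_j(\cC):=\max_{\dim F=j}\vol_j(\Pi_F\cC)^{1/j},\qquad
V^\alpha(\cC):=\max_{1\le j\le m}j^\alpha v_j(\cC).
\]
Note that $v_1(\cC)=\diam\cC$.

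\subsection{A Smoothed Center-of-Gravity Method}

Fix $\gamma>0$ and put $s:=\gamma/2$. For a nonempty compact convex $\cK\subseteq\R^m$, define
\[
q_\cK(z):=(2\pi s^2)^{-m/2}\exp\Big(-\frac{\dist(z,\cK)^2}{2s^2}\Big),\qquad
W(\cK):=\int q_\cK\ge1 .
\]
Up to scaling, $W$ is the Wills functional. It is monotone, multiplicative over orthogonal products, and satisfies McMullen's inequality $W(\cK)\le\exp(w(\cK)/s)$~\cite{McMullen,Vitale}. Since $\int\nabla q_\cK=0$, the centroid of $q_\cK$ is an average of nearest points in $\cK$. It therefore lies in $\cK$.

\begin{lemma}\label{lem:wills}
In the cutting game on $\cC$ with margin $\gamma$, let $z^t$ be the centroid of $q_{\cK_{t-1}}$. If $\cK_T\ne\emptyset$, then for every subspace $H$,
\[
T\le3.2\Big[\dim H\cdot\ln\Big(1+\frac{2\diam\cC}{\gamma}\Big)+\frac{2w(\Pi_{H^\perp}\cC)}{\gamma}\Big].
\]
\end{lemma}

\begin{proof}
Fix $t\le T$. As $\cK_t\ne\emptyset$, the gradient of $\ell_t$ is nonzero. Let $u$ be its normalization, so that $\ip{u}{z'-z^t}\le-\gamma$ for all $z'\in\cK_t$. Put $G:=\{z:\ip{u}{z-z^t}\ge0\}$.

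A half-space that contains the centroid of a log-concave density has mass at least $1/e$~\cite[Lemma~5.12]{LV}. Since $q_{\cK_t}\le q_{\cK_{t-1}}$, the integral of $q_{\cK_t}$ outside $G$ is at most $(1-e^{-1})W(\cK_{t-1})$. For $z\in G$ and $z'\in\cK_t$, we have $\|z-\gamma u-z'\|^2\le\|z-z'\|^2-\gamma^2$. Hence $q_{\cK_t}(z)\le e^{-2}q_{\cK_t}(z-\gamma u)$ on $G$. Altogether,
\[
W(\cK_t)\le(1-e^{-1})W(\cK_{t-1})+e^{-2}W(\cK_t),
\]
that is, $W(\cK_t)\le W(\cK_{t-1})/(1+e^{-1})$. So $T\le3.2\ln W(\cC)$. Finally, $\cC$ lies in the product of $\Pi_{H^\perp}\cC$ and a cube in $H$ of side $\diam\cC$, and an interval of length $b$ has $W\le1+b/s$.
\end{proof}

To minimize $f$ over $\cC$, answer $z^t$ with the cut $\ip{g^t}{\cdot-z^t}/L$, where $g^t\in\partial f(z^t)$, and output a preimage in $\cX$ of the best queried point. When the game is won, a minimizer $z^*$ has $\ell_t(z^*)>-\gamma$ for some $t$, so $f(z^t)<f(z^*)+L\gamma$. Thus
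\begin{equation}\label{eq:opt}
E_j(L)\le L\gamma\quad\text{whenever $j$ exceeds the bound in Lemma~\ref{lem:wills}.}
\end{equation}

\begin{proof}[Proof of the second bound in Lemma~\ref{lem:cert}]
Play on the closed convex hull of $\cS$ against an opponent who follows a $\gamma$-tree of depth $d$. At node $\tau$, the opponent picks a sign $\varsigma$ with $\varsigma\ell_\tau(z^t)\le0$, answers $-\varsigma(\ell_\tau-\ell_\tau(z^t))$, and moves to $(\tau,\varsigma)$. The leaf reached lies in $\cK_d$. Lemma~\ref{lem:wills} with $H=\{0\}$ gives $d\le6.4w(\cS)/\gamma$.
\end{proof}

\subsection{The Rate $1/k$ and Faster Rates}

We need two more lemmas. The first is a counting argument of a standard type; see~\cite{NY,BGP}.

\begin{lemma}\label{lem:count}
Let $\gamma:=v_j(\cC)/8>0$ and $\diam\cC\le D\gamma$. If $(3jD)^N\le2^{j-1}$, then every randomized method with $N$ queries has worst-case expected error at least $L\gamma/8$.
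\end{lemma}

\begin{proof}
Note that $D\ge2$. Let $U:\R^m\to\R^j$ be the projection attaining $v_j(\cC)$, in orthonormal coordinates. Take a maximal subset of $U\cC$ whose points are at least $2\gamma$ apart in $\|\cdot\|_\infty$. The cubes of side $4\gamma$ around these points cover $U\cC$, so there are at least $2^j$ points. Round each one to the nearest $b\in(\gamma/2)\mathbb{Z}^j$, and put $f_b(z):=L\|Uz-b\|_\infty$. Then $\min_\cC f_b\le L\gamma/4$. The points $b$ are at least $3\gamma/2$ apart, so any output has error below $L\gamma/2$ for at most one $b$.

Let the oracle use the first coordinate $i$ that attains the maximum. Given the query, its answer is determined by $(i,b_i)$, which takes at most $j(2D+2)\le3jD$ values. A deterministic method thus has at most $2^{j-1}$ possible outputs, and its average error over $b$ is at least $L\gamma/4$. Averaging over the random choices of a randomized method completes the proof.
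\end{proof}

The second lemma is a form of a theorem of Milman and Pisier~\cite{MP}.

\begin{lemma}\label{lem:MP}
For each integer $r\ge0$, there is a subspace $H$ with $\dim H\le r$ and
\[
w(\Pi_{H^\perp}\cC)\le C\ln^2(2m)\max_{(r+1)/2\le j\le m}j\,v_j(\cC),
\]
where an empty maximum is zero.
\end{lemma}
\begin{proof}See Appendix~\ref{app:MP}.\end{proof}

\begin{theorem}\label{thm:sets}
For every nonempty compact convex $\cC\subseteq\R^m$ and every $\alpha\ge1$,
\begin{gather}
\frac{c\,w(\cC)}{\ln^3(2m)}\le R^1(\cC)\le13\,w(\cC),\label{eq:width}\\
\frac{c_\alpha V^\alpha(\cC)}{\ln^\alpha(2m)}\le R^\alpha(\cC)\le C_\alpha\ln^{2\alpha}(2m)\,V^\alpha(\cC).\label{eq:vol}
\end{gather}
Both lower bounds also hold for the expected error of randomized methods.
\end{theorem}

\begin{proof}
Assume that $\cC$ is not a point, and write $V:=V^\alpha(\cC)$.

\emph{Lower bounds.} Let $j$ attain $V$. Then $\diam\cC\le j^\alpha v_j(\cC)$, so Lemma~\ref{lem:count} applies with $D=8j^\alpha$ and $N:=\lfloor(j-1)/\log_2(24j^{\alpha+1})\rfloor$. Since $N+1\ge c_\alpha j/\ln(2m)$, the lower bound in~\eqref{eq:vol} follows. Lemma~\ref{lem:MP} with $r=0$ gives $w(\cC)\le C\ln^2(2m)V^1(\cC)$, and hence the lower bound in~\eqref{eq:width}.

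\emph{Upper bounds.} By~\eqref{eq:opt} with $H=\{0\}$, we have $E_j(L)\le6.4Lw(\cC)/j$ for $j\ge1$. Also $E_0(L)\le L\diam\cC\le\sqrt{2\pi}Lw(\cC)$. This proves~\eqref{eq:width}.

Next, fix an integer $r\ge0$, put $\gamma:=V/(r+1)^\alpha$, and take $H$ from Lemma~\ref{lem:MP}. Since $jv_j(\cC)\le Vj^{1-\alpha}$ and $\alpha\ge1$, the bound in Lemma~\ref{lem:wills} is at most
\[
C_\alpha\big[\min\{r,m\}\ln(r+2)+(r+1)\ln^2(2m)\big].
\]
As $\min\{r,m\}\ln(r+2)\le(r+1)\ln(m+2)$, this is less than $b(r+1)$ for an integer $b\le C_\alpha\ln^2(2m)$ that does not depend on $r$. So $E_{bi}(L)\le LV/i^\alpha$ for all $i\ge1$. Together with $E_0(L)\le LV$ and the monotonicity of $E_j$, this gives $R^\alpha(\cC)\le(2b)^\alpha V$.
\end{proof}

\subsection{Rates Between $k^{-1/2}$ and $k^{-1}$}

For $\alpha\le1/2$, both $R^\alpha(\cC)$ and $V^\alpha(\cC)$ are of the order of $\diam\cC$. This follows from the classical rate of the subgradient method and the volume of the Euclidean ball. By Theorem~\ref{thm:sets}, the volume formula is also correct for $\alpha\ge1$, up to logarithms. It fails everywhere in between.

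\begin{theorem}\label{thm:sep}
For each $\alpha\in(1/2,1)$, there are polytopes $\cC\subseteq\R^m$, with $m$ arbitrarily large, such that $R^\alpha(\cC)\ge m^{c_\alpha}V^\alpha(\cC)>0$.
\end{theorem}

\begin{proof}
For a large integer $d$, put
\[
J:=d^{1/(2-2\alpha)},\qquad M:=\lceil2J^2d^2\rceil,\qquad m:=3dM^2\le d^{C_\alpha}.
\]
Choose a unit vector $u_\tau\in\R^m$ for each sign string $\tau$ of length less than $d$, with $|\ip{u_\tau}{u_{\tau'}}|\le1/M$ for $\tau\ne\tau'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $4^de^{-3d/2}<1$. The Gram matrix of any $M$ or fewer of these vectors has norm at most $2$. Define
\[
z_\sigma:=\sum_{t=1}^d\sigma_tu_{\sigma_{<t}},\qquad
\cC:=\operatorname{conv}\{z_\sigma:\sigma\in\{\pm1\}^d\}.
\]
The sum of any subset of the terms of $z_\sigma$ has norm at most $\sqrt{2d}$.

The cuts $\ip{u_\tau}{\cdot}$ and the points $z_\sigma$ form a $(1/2)$-tree of depth $d$. Lemma~\ref{lem:resist}, with $y=0$, $\rho=L/4$ and $D=4\sqrt{2d}$, gives
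\begin{equation}\label{eq:seplow}
R^\alpha(\cC)\ge c\,(d/\ln d)^\alpha .
\end{equation}

We now bound the volumes. Let $\dim F=j$. Urysohn's inequality~\cite{Pisier} gives $\vol_j(\Pi_F\cC)^{1/j}\le Cw(\Pi_F\cC)/j$. We also use that $N$ points of norm at most $b$ have width at most $b\sqrt{2\ln N}$. In particular $w(\Pi_F\cC)\le2d$, so $j^\alpha v_j(\cC)\le C\sqrt d$ for $j>J$.

For $j\le J$, call $\tau$ \emph{heavy} if $\|\Pi_Fu_\tau\|>1/(d\sqrt j)$. The sum of $\|\Pi_Fu_\tau\|^2$ over any $M$ nodes is at most $2j$, so fewer than $M$ nodes are heavy. The other nodes contribute a vector of norm at most $1/\sqrt j$ to $\Pi_Fz_\sigma$. The contribution of the heavy nodes is determined by the last heavy node on the path $\sigma$, if any, and by the sign taken there. It thus takes at most $2M+1$ values. Hence
\[
w(\Pi_F\cC)\le2\sqrt{d\ln(2M+1)}+1 .
\]
We conclude that $V^\alpha(\cC)\le C_\alpha\sqrt{d\ln d}$. Comparing this with~\eqref{eq:seplow} and using $m\le d^{C_\alpha}$ completes the proof.
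\end{proof}

\begin{remark}[The sequential dimension is necessary]
The ordinary fat-shattering dimension allows only trees in which $\ell_\tau$ depends on the length of $\tau$ alone. If $\cC$ contains such a $\gamma$-tree of depth $j$, the image of $\cC$ under its $j$ cuts contains $[-\gamma,\gamma]^j$. Hadamard's inequality then gives $v_j(\cC)\ge2\gamma$. So Theorem~\ref{thm:upper} becomes false for the ordinary dimension, even with additional powers of $\log m$.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Oracle complexity and shattering dimensions}

Nemirovski and Yudin~\cite{NY} determined the complexity of Lipschitz convex minimization over $\ell_p$-balls, and Srebro and Sridharan~\cite{SS} related lower bounds on general sets to the fat-shattering dimension. For online learning, the sequential dimension is known to govern the regret~\cite{RST}, and nearly optimal regularizers exist in great generality~\cite{SST,GSJ}. Online lower bounds do not transfer to our setting, because an online adversary need not be consistent with a single convex function.

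The closest earlier work is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{BGMM}. They show that small feasible sets allow rates faster than $k^{-1/2}$, and they obtain tight rates from shattering bounds in nondual settings, including $\ell_p$-balls and Sobolev balls. We credit to them the rate $1/k$, up to logarithms, on the $\ell_1$-ball, and the idea of bounding offline complexity through a minimax argument and the sequential dimension. Lemma~\ref{lem:game} is a version of this idea. Its proof uses Littlestone's recursion~\cite{Littlestone} and a second sample, as in the theory of online $\varepsilon$-nets~\cite{ABDMNY}. To our knowledge, the matching sequential lower bound, the reduction from a general $h$ to its sections, and the characterizations in Theorems~\ref{thm:sets} and~\ref{thm:sep} are new.

\subsection{Known regularizers and geometric potentials}

Lower bounds for composite problems are known for powers of norms and other uniformly convex regularizers~\cite{Doikov,DG}. Dorn et al.~\cite{Dorn} treat known quadratic regularizers under a value oracle, and note that the general case is open in that model. The dichotomy in Lemma~\ref{lem:iter} is in the spirit of level methods~\cite{LNN}. The potential in Lemma~\ref{lem:wills} is suggested by the use of mean width in nested convex body chasing~\cite{BKLLS}, and of centroids of thickened sets in low-regret cutting-plane methods~\cite{GGKMPS}.

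\section{Concluding Remarks}

Strong convexity bounds the diameter of each section of $h$. For the number of queries, what matters is instead how many times a section can be split with a given margin. In this sense the shattering condition~\eqref{eq:informal} with $\alpha=1$ is the weakest substitute for strong convexity that retains the rate $O(1/k)$, up to logarithms and the slack in $L$.

Three questions remain. First, Lemma~\ref{lem:resist} uses orthogonal projections and an adaptive adversary, so we do not know whether Theorem~\ref{thm:lower} holds for general norms or for randomized methods. Second, we characterize rates faster than $1/k$ only for indicator functions. Third, it is open for which $h$ the search in Algorithm~\ref{alg} can be done efficiently.

\appendix

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}

Two points of $\cS_\Delta(y)$ at distance at least $2\Delta/\rho$ would be the leaves of a $(\Delta/\rho)$-tree of depth one. This would give $\Gamma_1^1\ge\Delta$, so (i) holds.

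For (ii), we first show that for $\|y\|,\|y'\|\le L$,
\begin{equation}\label{eq:move}
r_y(x)\le\Delta/2\quad\text{and}\quad\|y'-y\|\le\rho/4\quad\Longrightarrow\quad r_{y'}(x)\le\Delta .
\end{equation}
We claim that every $x'\in\dom h$ satisfies
\[
\|\A(x'-x)\|\le(4/\rho)\max\{\Delta/2,\ r_y(x')-r_y(x)\}.
\]
If $r_y(x')\le\Delta$, this is (i). Otherwise, put $\theta:=(\Delta-r_y(x))/(r_y(x')-r_y(x))\in(0,1)$. Convexity gives $r_y(x+\theta(x'-x))\le\Delta$, so $\theta\|\A(x'-x)\|\le2\Delta/\rho$ by (i). The claim follows from $\Delta-r_y(x)\ge\Delta/2$. Consequently,
\[
r_{y'}(x)=\sup_{x'\in\dom h}\big\{r_y(x)-r_y(x')+\ip{y'-y}{\A(x-x')}\big\}\le r_y(x)+\Delta/2\le\Delta .
\]

Now let $N:=\lceil4\kappa\rceil\le5\kappa$ and $y_i:=(i/N)y$. For $1\le i\le N$, choose $x_i$ with $r_{y_i}(x_i)\le\Delta/2$. By~\eqref{eq:move}, both $\A x_{i-1}$ and $\A x_i$ lie in $\cS_\Delta(y_i)$. Hence $\|\A(x_0-x_N)\|\le10\kappa\Delta/\rho$, and
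\[
r_y(x_0)=r_y(x_N)+r_0(x_0)-r_0(x_N)+\ip{y}{\A(x_0-x_N)}\le\Delta+10\kappa^2\Delta\le11\kappa^2\Delta .
\]
This proves (ii). \qed

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

A \emph{cut process} of length $T$ assigns a finitely supported distribution $\nu_t$ on cuts to each history $(\ell_1,\dots,\ell_{t-1})$, for $t\le T$. At step $t$, two cuts $\ell_t$ and $\ell_t'$ are drawn independently from $\nu_t$, and only $\ell_t$ enters the history.

\begin{lemma}\label{lem:ghost}
Fix $\gamma,\beta>0$, and put
\[
\omega(\ell,\ell',z):=\one\{\ell(z)\le-4\gamma\}\big(1+\one\{\ell'(z)\ge2\beta-4\gamma\}\big).
\]
For every cut process of length $T\ge0$, every integer $d\ge0$ and every set $\cV$ with $\sfat_\beta\cV\le d$,
\[
\E\sup_{z\in\cV}\prod_{t=1}^T\omega(\ell_t,\ell_t',z)\le(4T+1)^d ,
\]
where the supremum over the empty set is zero.
\end{lemma}

\begin{proof}
We use induction on $T$, the case $T=0$ being clear. For a cut $\ell$, put
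\[
\cV^-_\ell:=\{z\in\cV:\ell(z)\le-4\gamma\},\qquad
\cV^+_\ell:=\{z\in\cV:\ell(z)\ge2\beta-4\gamma\}.
\]
If both sets contained $\beta$-trees of depth $d$, we could join them under the root cut $\ell+4\gamma-\beta$ and obtain depth $d+1$. So one of them, call it $\cB_\ell$, has $\sfat_\beta\cB_\ell\le d-1$. Let $\chi(\ell):=1$ if we chose $\cB_\ell=\cV_\ell^+$, and $\chi(\ell):=0$ otherwise.

For $z\in\cV\setminus(\cB_\ell\cup\cB_{\ell'})$, we have $\omega(\ell,\ell',z)\le\chi(\ell)(2-\chi(\ell'))$. Also $\omega\le2$ everywhere. Writing $\Omega(z):=\prod_{t=2}^T\omega(\ell_t,\ell_t',z)$, we get
\[
\sup_{z\in\cV}\omega(\ell_1,\ell_1',z)\Omega(z)\le
\chi(\ell_1)(2-\chi(\ell_1'))\sup_{\cV}\Omega+2\sup_{\cB_{\ell_1}}\Omega+2\sup_{\cB_{\ell_1'}}\Omega .
\]
Condition on $(\ell_1,\ell_1')$ and apply the induction hypothesis. With $p:=\E\chi(\ell_1)$, the first coefficient has mean $p(2-p)\le1$. If $d=0$, the last two terms vanish, and the bound is $1$. Otherwise, the bound is $(4T-3)^d+4(4T-3)^{d-1}\le(4T+1)^d$.
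\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Call a history of at most $T$ cuts \emph{live} if the player cannot force a win from it by round $T$. The empty history is live. Consider a live history of length less than $T$. For each $z\in\cS$, some cut that vanishes at $z$ extends it to a live history. Take such cuts for the points of a finite $\gamma$-net of $\cS$. Their maximum is at least $-\gamma$ on $\cS$. By the minimax theorem, some distribution $\nu$ on these cuts satisfies
\begin{equation}\label{eq:mean}
\E_{\ell\sim\nu}\,\ell(z)\ge-\gamma\qquad\forall\,z\in\cS .
\end{equation}
This defines a cut process all of whose histories are live. In particular, there is a point $z^*\in\cS$, depending only on $(\ell_1,\dots,\ell_T)$, with $\ell_t(z^*)\le-4\gamma$ for all $t$.

Put $\xi_t:=\ell_t'(z^*)+4\gamma$. Given $(\ell_1,\dots,\ell_T)$, the cut $\ell_t'$ has distribution $\nu_t$. So~\eqref{eq:mean} gives $\E\xi_t\ge3\gamma$. Every real number $\xi$ satisfies
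\[
\xi\le2\gamma+\sum_{l\ge0}2^{l+1}\gamma\,\one\{\xi\ge2^{l+1}\gamma\}.
\]
Let $M_l$ be the number of $t$ with $\xi_t\ge2^{l+1}\gamma$. Summing over $t$ and taking expectations, we obtain
\[
T\le2\sum_{l\ge0}2^l\,\E M_l .
\]
For $\beta=2^l\gamma$, we have $2^{M_l}=\prod_t\omega(\ell_t,\ell_t',z^*)$. Jensen's inequality and Lemma~\ref{lem:ghost} give $\E M_l\le\log_2(4T+1)\sfat_\beta\cS$. Since also $M_l\le T$, the lemma follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:MP}}\label{app:MP}

We follow the halving argument of Milman and Pisier, and use two classical facts. First, each symmetric convex body $\cB\subseteq\R^q$ has an invertible linear image $G\cB$ with
\begin{equation}\label{eq:MM}
w(G\cB)\cdot\E\|Z\|_{G\cB}\le Cq\ln(2q),
\end{equation}
where $\|\cdot\|_{G\cB}$ is its gauge. This is the estimate of Figiel, Tomczak-Jaegermann and Pisier; see~\cite[Chapters~2 and~3]{Pisier}. Second, $\vol_j(\cK-\cK)\le4^j\vol_j(\cK)$ for each convex body $\cK\subseteq\R^j$~\cite{RS}.

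Let $\cK\subseteq\R^q$ be nonempty, compact and convex, and put $j:=\lceil q/2\rceil$. We claim that some $j$-dimensional subspace $F$ satisfies
\begin{equation}\label{eq:half}
w(\Pi_F\cK)\le C\ln(2q)\,j\,v_j(\cK).
\end{equation}
By continuity and compactness, we may assume that $\cK$ has interior points. Apply~\eqref{eq:MM} to $\cB:=\cK-\cK$. By polar decomposition and scaling, we may take $G$ symmetric and positive definite, with $j$-th largest eigenvalue equal to $1$. Let $F$ and $F'$ be spanned by eigenvectors of the $j$ largest and the $j$ smallest eigenvalues, respectively. Since $2j\le q+1$, we have $G\succeq I$ on $F$ and $G\preceq I$ on $F'$.

Linear contractions do not increase the Gaussian width, so $w(\Pi_F\cK)\le w(\Pi_F\cB)\le w(G\cB)$. Put $b:=\E\|Z\|_{G\cB}$. By Jensen's and Markov's inequalities, $\Pi_{F'}Z$ lies in $2b(G\cB\cap F')$ with probability at least $1/2$. Its density is at most $(2\pi)^{-j/2}\le1/2$, so $\vol_j(G\cB\cap F')\ge(2b)^{-j}$. Therefore
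\[
(2b)^{-j}\le\vol_j(\Pi_{F'}G\cB)\le\vol_j(\Pi_{F'}\cB)\le(4v_j(\cK))^j .
\]
Thus $1/b\le8v_j(\cK)$, and~\eqref{eq:MM} gives~\eqref{eq:half}.

Now start with $H:=\R^m$. While $\dim H>r$, apply~\eqref{eq:half} to $\Pi_H\cC$ inside $H$, and replace $H$ by $H\cap F^\perp$. There are at most $1+\log_2m$ steps. Each has $j\ge(r+1)/2$ and $v_j(\Pi_H\cC)\le v_j(\cC)$. At the end, $H^\perp$ is the orthogonal sum of the removed subspaces $F$, so $w(\Pi_{H^\perp}\cC)\le\sum_Fw(\Pi_F\cC)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{Nesterov} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol.~120, 2009.
\bibitem{Bach} F. Bach, ``Duality between subgradient and conditional gradient methods,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{Zhao} R. Zhao, ``Dual averaging with non-strongly-convex prox-functions: New analysis and algorithm,'' arXiv:2504.03613, 2025.
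\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SS} N. Srebro and K. Sridharan, ``On convex optimization, fat shattering and learning,'' unpublished note, 2012.
\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, and M. Molina, ``The first-order oracle complexity of Lipschitz convex optimization in nondual settings,'' arXiv:2609.20687, 2026.
\bibitem{Littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol.~2, 1988.
\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari, ``Online learning via sequential complexities,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{McMullen} P. McMullen, ``Inequalities between intrinsic volumes,'' \emph{Monatsh. Math.}, vol.~111, 1991.
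\bibitem{Vitale} R. A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, vol.~24, 1996.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\bibitem{BGP} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.
\bibitem{MP} V. D. Milman and G. Pisier, ``Gaussian processes and mixed volumes,'' \emph{Ann. Probab.}, vol.~15, 1987.
\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, ``On the universality of online mirror descent,'' in \emph{Proc. NIPS}, 2011.
\bibitem{GSJ} K. Gatmiry, J. Schneider, and S. Jegelka, ``Computing optimal regularizers for online linear optimization,'' arXiv:2410.17336, 2024.
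\bibitem{ABDMNY} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, ``Adversarial laws of large numbers and optimal regret in online classification,'' in \emph{Proc. STOC}, 2021.
\bibitem{Doikov} N. Doikov, ``Lower complexity bounds for minimizing regularized functions,'' arXiv:2202.04545, 2022.
\bibitem{DG} J. Diakonikolas and C. Guzm\'an, ``Complementary composite minimization, small gradients in general norms, and applications,'' arXiv:2101.11041, 2021.
\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, ``Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems,'' arXiv:2610.00345, 2026.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii, and Y. Nesterov, ``New variants of bundle methods,'' \emph{Math. Program.}, vol.~69, 1995.
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. SODA}, 2020.
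\bibitem{GGKMPS} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, ``Contextual recommendations and low-regret cutting-plane algorithms,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{RS} C. A. Rogers and G. C. Shephard, ``The difference body of a convex body,'' \emph{Arch. Math.}, vol.~8, 1957.
\end{thebibliography}

\end{document}
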